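# Some Majority-Graph Voting Rules Need Polynomially Many Ballots Even at a Constant Margin of Victory

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2015) showed that, at any fixed accuracy, $O(\log m)$ sampled rankings of $m$ alternatives yield an approximate winner for every tournament voting rule. In his definition, an approximate winner is the winner of a slightly edited table of pairwise comparisons. We show that this fails polynomially if the edit must come from replacing ballots, even for rules which see only the majority graph and even when a *constant* fraction of the ballots may be replaced. There are absolute constants $\epsilon,c>0$ such that, for all large $m$ and every number of voters $n\ge m$, some Condorcet-consistent majority-graph rule needs $m^{1+c}$ bits of communication, and $m^c$ ballots, on elections whose margin of victory exceeds $\epsilon n$. The rule is obtained by a probabilistic argument. The main step is the construction of an electorate in which, however $\epsilon n$ ballots are replaced, many pairwise contests remain within $m^{-c}n$ votes of a tie.

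## 1 Introduction

When a crowd proposes many alternatives, collecting every ranking is expensive, and one would rather poll a few voters. No small poll can call an election decided by one ballot, so the goal has to be relaxed. Two relaxations are in use:

- *Editing the table*: return an alternative which wins after a small change to the table of pairwise comparisons [Lee et al., 2014].
- *Editing the ballots*: return an alternative which wins after few ballots are replaced [Birrell and Pass, 2011]. When the margin of victory is large, this means returning the true winner.

Under the first relaxation, Lee [2015] proved that $O(\epsilon^{-2}\log m)$ rankings, or $\tilde O(m/\epsilon^2)$ comparisons, suffice for every rule that is a function of the table. He noted that the edited table need not come from any electorate, and asked for guarantees stated in terms of actual profiles.

There is good reason to expect his theorem to survive the second relaxation for rules which use only the *direction* of each pairwise majority. A poll of polylogarithmic size settles every contest except those within $1/\mathrm{polylog}(m)$ of a tie. A fixed fraction $\epsilon$ of the ballots can move any one margin much farther than that. It would therefore suffice to push all margins away from zero at once. We show that this is impossible, and that the expectation is false.

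### 1.1 Our Contribution

There are absolute constants $\epsilon,c>0$ for which the following hold for all large $m$ and all $n\ge m$.

- There is an electorate in which, after any replacement of at most $\epsilon n$ ballots, at least $m^{3/2}$ contests are within $m^{-c}n$ votes of a tie (Theorem 2).
- There is a rule which depends only on the majority graph and always elects a Copeland winner, and for which every randomized elicitation protocol needs $m^{1+c}$ bits. This holds under the promise that the margin of victory exceeds $\epsilon n$. In particular, a poll needs $m^c$ ballots (Theorem 3).

The point of both results is that $\epsilon$ does not shrink with $m$. We do not optimize the constants, and the rule is not explicit.

## 2 Related Work

Bhattacharyya and Dey [2015] studied winner prediction when the margin of victory [Xia, 2012] is $\epsilon n$. For fixed $\epsilon$, they proved polylogarithmic sample bounds for Borda, Maximin and Copeland, and an $\Omega(\log m)$ lower bound for Condorcet-consistent rules. Filtser and Talmon [2018] give related protocols for particular rules. The lower bounds of Conitzer and Sandholm [2005] and Service and Adams [2012] concern exact winners or approximate scores, with no promise on the margin. We know of no earlier superlogarithmic sample lower bound at a constant margin for a majority-graph rule. By contrast, differential privacy requires a margin of only $O(\log m)$ votes for every rule [Hillebrand et al., 2026].

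McGarvey [1953] showed that every majority graph occurs, and Alon [2002] showed that some occur only with margins of order $m^{-1/2}$. These results concern a prescribed graph. Theorem 2 has to rule out large margins for every graph that a nearby electorate could have.

Several ideas in the proofs come from elsewhere. Controlling a level set of $T$ through the decay of $e^{\mathrm i\lambda T}$ follows Malliavin [1959]. Varying the correlation between two random strings is familiar from the gap-Hamming problem [Chakrabarti and Regev, 2012]. Passing to sums of independent copies by Cauchy–Schwarz follows Bourgain [2005]. Selecting a scale with little energy is the device behind strong regularity [Alon et al., 2000], and Lemma 3 is a simple form of subsampling for dense problems [Alon et al., 2003]. That a linear order has logarithmically many scales, each of constant norm, goes back to Kwapień and Pełczyński [1970].

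## 3 Model

A profile $P$ consists of $n$ rankings of $m$ alternatives. The *margin* of $x$ over $y$ is the fraction of voters preferring $x$ minus the fraction preferring $y$. The *majority graph* records the signs of the margins. A *majority-graph rule* maps this graph to a single winner. These are the single-winner C1 rules of Fishburn [1977], and all of them are tournament voting rules in Lee's sense.

Within proofs, $c$ and $C$ denote positive absolute constants which may change from line to line.

### 3.1 Approximate winners and elicitation

**Definition 1.** An *$\epsilon$-neighbor* of $P$ is a profile which differs from $P$ in at most $\epsilon n$ ballots. The profile $P$ is *$\epsilon$-decisive* for a rule if all of its $\epsilon$-neighbors have the same winner.

We allow arbitrary communication protocols, as in [Conitzer and Sandholm, 2005]. Voters broadcast bits, each of which may depend on the sender's ranking, on earlier bits, and on public coins. The output depends on the bits and the coins. The cost is the largest number of bits sent. A pairwise comparison costs one bit, and a full ballot costs $O(m\log m)$.

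### 3.2 Mixtures of rankings

Let $X$ and $Y$ be finite sets of *rows* and *columns*. A linear order on their disjoint union defines a matrix $\sigma$, with $\sigma(x,y)=1$ if $x$ precedes $y$ and $-1$ otherwise. Let $\mathcal K$ be the convex hull of these matrices. It is symmetric about zero, and membership is preserved by deleting or duplicating rows and columns. Passing to an $\epsilon$-neighbor changes the $X\times Y$ block of margins by a matrix in $2\epsilon\mathcal K$.

**Example 1.** Let $X'\subseteq X$ and $Y'\subseteq Y$. The block orders
$$(X',\,Y',\,X\setminus X',\,Y\setminus Y')\quad\text{and}\quad(Y\setminus Y',\,X\setminus X',\,X',\,Y')$$
average to the indicator of $X'\times Y'$. Hence $f(x)g(y)\in4\mathcal K$ whenever $f$ and $g$ take values in $\{\pm1\}$. $\square$

### 3.3 Discrepancy

Rows and columns will carry probability distributions, and are drawn independently unless stated otherwise. Products and exponentials of matrices are entrywise. Define
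$$\operatorname{disc}(W)=\max_{|f|,|g|\le1}\big|\mathbb E\,f(x)g(y)W(x,y)\big|,$$
where $f$ and $g$ are complex-valued. If we condition on a function of $x$ and a function of $y$, then $\operatorname{disc}(W)$ is at most the average conditional discrepancy.

Let $\|\Phi\|_*$ be the least value of $\sum_t|a_t|$ over representations $\Phi=\sum_t a_tf_t(x)g_t(y)$ with $|f_t|,|g_t|\le1$. This norm is submultiplicative, and
$$\operatorname{disc}(W\Phi)\le\operatorname{disc}(W)\,\|\Phi\|_*.$$
For real vectors, Grothendieck's inequality [Pisier, 2012] gives
$$\|\langle a(x),b(y)\rangle\|_*\le2\max_x\|a(x)\|\max_y\|b(y)\|.\tag{1}$$

Fix a smooth even function $\hat\varphi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\varphi_\Omega(t)=\frac1{2\pi}\int\hat\varphi(\lambda/\Omega)e^{\mathrm i\lambda t}\,d\lambda .$$
Then $\varphi_\Omega(t)=\Omega\varphi_1(\Omega t)$, and $\varphi_1$ is a real Schwartz function with integral $1$.

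## 4 Forcing near-ties

We first build a matrix whose near-zero entries cannot be removed, without regard to its size. It has two kinds of components.

**The cube.** Rows and columns are uniform points of $\{\pm1\}^D$, and $S(x,y)=\langle x,y\rangle/D$. By Example 1, $S\in4\mathcal K$.

Write $\mathbb E_\rho$ for expectation when the pairs $(x_l,y_l)$ are independent, with uniform marginals and $\mathbb E\,x_ly_l=\rho$. Let $\mathbb E_*=\int_{-1/4}^{1/4}w(\rho)\,\mathbb E_\rho\,d\rho$, where $w(\rho)=3(1-16\rho^2)$ is a probability density.

**Lemma 1.** *There is $\epsilon_1>0$ such that, for all large $D$ and all $M\in\epsilon_1\mathcal K$:*

*(a) $\operatorname{disc}(e^{\mathrm i\lambda(S+M)})\le5e^{-c\lambda^2/D}$ whenever $|\lambda|\le D/5$;*

*(b) $\mathbb E_*\,\varphi_\Omega(S+M+a)\ge1$ for $\Omega=D^{1/5}$ and every number $a$ with $|a|\le1/8$.*

**The forest.** Let $B=2^{128}$. Take a forest with $H$ levels and $HB$ roots, in which every internal node has $B$ children. Level $s$ then has $HB^s$ nodes. A row or column $x$ assigns an independent uniform digit $x_v\in\mathbb Z_3$ to each node $v$.

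Choose a uniformly random path from a root to a leaf, and an independent uniform cyclic shift of $\mathbb Z_3$ for each level. Order rows and columns lexicographically by their shifted digits along the path, larger digits first. One fair coin decides whether rows or columns come first in ties. The average of these orders is the matrix $T_H\in\mathcal K$ given by
$$T_H(x,y)=\sum_{s=1}^H\frac1{HB^s}\sum_{v\text{ on level }s}\mathbf 1[x,y\text{ agree on all proper ancestors of }v]\;\chi(x_v-y_v),$$
where $\chi(0)=0$ and $\chi(\pm1)=\pm1/3$.

**Lemma 2.** *There are $\epsilon_2,c_2>0$ such that, for all large $H$, all $M\in\epsilon_2\mathcal K$, and $H^2\le|\lambda|\le e^{c_2H}$,*
$$\operatorname{disc}(e^{\mathrm i\lambda(T_H+M)})\le\lambda^{-2}.$$

Both lemmas are proved in the Appendix.

**Theorem 1.** *There is $\epsilon_0\in(0,1)$ such that, for every small $\delta>0$, there is a matrix $T\in\mathcal K$ on probability spaces with $\ln|X|,\ln|Y|\le\delta^{-C}$ and the following property. For every $M\in\epsilon_0\mathcal K$ and every $X'\subseteq X$ of probability at least $1-\delta^{1/8}$,*
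$$\Pr\big[x\in X'\text{ and }|T(x,y)+M(x,y)|\le\delta\big]\ge\delta^4 .$$

*Proof.* Set
$$D=\lfloor\log_4(1/\delta)\rfloor,\quad\Omega=D^{1/5},\quad H_2=\lceil(2/c_2)\ln(1/\delta)\rceil,\quad H_1=\lceil(2/c_2)\ln H_2\rceil .$$
A row or column consists of three independent parts: a point of the cube and a point of each of the two forests. The forests have $\delta^{-O(1)}$ nodes, which gives the size bound. Let
$$T=\tfrac18\Big(S+\tfrac1{16}(T_{H_1}+T_{H_2})\Big)\in\mathcal K,\qquad F=8(T+M),$$
and take $\epsilon_0=\min(1,\epsilon_1,\epsilon_2)/128$.

For fixed forest parts, Lemma 1(b) gives $\mathbb E_*\varphi_\Omega(F)\ge1$. Average over the forest parts. Rows outside $X'$ contribute $O(\Omega\delta^{1/8})=o(1)$. We can therefore fix the two cube parts so that
$$\mathbb E\big[\mathbf 1_{X'}\varphi_\Omega(F)\big]\ge\tfrac12,$$
where the expectation is now over the forest parts.

For small $\delta$ we have $H_1^2\le\Omega/16$. So if $\Omega\le|\lambda|\le2\delta^{-2}$, then $\lambda/16$ lies in the range of Lemma 2 for one of the forests. Conditioning on the other forest gives $|\mathbb E\,\mathbf 1_{X'}e^{\mathrm i\lambda F}|\le256\lambda^{-2}$. The Fourier transform of $\varphi_{\delta^{-2}}-\varphi_\Omega$ is supported on these frequencies. Hence
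$$\mathbb E\big[\mathbf 1_{X'}\varphi_{\delta^{-2}}(F)\big]\ge\tfrac12-O(1/\Omega)\ge\tfrac14 .$$

The function $\varphi_{\delta^{-2}}$ is $O(\delta^{-2})$ everywhere and $o(1)$ outside $[-\delta,\delta]$. So the event $\{x\in X',\,|F|\le\delta\}$ has conditional probability at least $c\delta^2$. The chosen cube parts have probability $4^{-D}\ge\delta$, and $c\delta^3\ge\delta^4$. $\square$

### 4.1 Intuition

To prevent a gap around zero, $T$ must vary at every scale between $1$ and $\delta$. Giving each scale its own group of voters does not work. There are unboundedly many scales, so some group has weight below $\epsilon$ and can be cancelled.

In the forest, every voter serves every scale, because level $s$ is written into the $s$-th digit of the positions in her ranking. A perturbation in $\epsilon\mathcal K$ can also use all the digits, so its strength at frequency $\lambda$ can be as large as $\epsilon\log\lambda$. However, we can test that frequency against any of about $\log\lambda$ levels, and the perturbation must be weak against most of them.

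A forest covers an exponentially long range of frequencies, but this range does not start at a constant. The cube supplies the first few scales.

## 5 Forcing near-ties with few alternatives

The matrix of Theorem 1 is exponentially large, so we pass to a random submatrix. Since the perturbation is chosen after the sample, we need a uniform sampling bound.

Let $\Sigma$ be a finite set of *labels*, and let $h:(X\times\Sigma)\times(Y\times\Sigma)\to[-1,1]$. For a distribution $\nu$ on $Y\times\Sigma$, define
$$h_\nu(x)=\max_{\alpha\in\Sigma}\ \mathbb E_{(y,\beta)\sim\nu}\,h\big((x,\alpha),(y,\beta)\big).$$
Call rows $x_1,\dots,x_r$ *$\eta$-representative* if $\frac1r\sum_ih_\nu(x_i)\le\mathbb E\,h_\nu+\eta$ for every $\nu$. Representative columns are defined symmetrically.

**Lemma 3.** *Let $\ell\ge1$ bound $\ln|X\times\Sigma|$ and $\ln|Y\times\Sigma|$, and let $0<\eta<1$. Every family of functions $h_\nu$ has a subfamily of size at most $\exp(C\ell^2/\eta^2)$ which is $\eta$-dense in the supremum norm. If $r\ge C\ell^2/\eta^4$, then $r$ independent rows are $\eta$-representative with probability at least $0.99$. The same holds for columns.*

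*Proof.* By Hoeffding's inequality, $\nu$ can be replaced by the uniform distribution on a list of $O(\ell/\eta^2)$ points while changing $h_\nu$ by at most $\eta/2$. Keep one member of the family for each list that occurs. For the second claim, apply Hoeffding's inequality and a union bound to an $\eta/3$-dense subfamily. $\square$

**Theorem 2.** *There are $\epsilon,c>0$ such that, for all large $m$ and all $n\ge m$, there is a profile each of whose $\epsilon$-neighbors has at least $m^{3/2}$ pairs with margin at most $m^{-c}$ in absolute value.*

*Proof.* Let $r=\lfloor(m-3)/2\rfloor$ and $\delta=m^{-c_3}$, for a small constant $c_3>0$. Take $T$ from Theorem 1.

*Labels.* A label is a vector in $\{1,\dots,2r\}^R$, where $R=\lceil C\delta^{-2}\ln m\rceil$. Put
$$[\alpha,\beta]=\frac1R\sum_{l=1}^R\big(2\cdot\mathbf 1[\alpha_l\le\beta_l]-1\big).$$
Every labeling of rows and columns defines a matrix in $\mathcal K$ by this formula. Conversely, sampling $R$ orders shows that every $r\times r$ matrix in $\mathcal K$ is entrywise within $\delta$ of such a matrix.

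*Sampling.* Add to each label a flag, *kept* or *discarded*, which is ignored for columns. Let
$$h=\begin{cases}-\mathbf 1\big[\,|T(x,y)+\epsilon_0[\alpha,\beta]|\le\delta\,\big]&\text{if the row is kept,}\\-\delta^{31/8}&\text{if the row is discarded.}\end{cases}$$
By Theorem 1, every labeling of $X$ and $Y$ has $\mathbb E\,h\le-\delta^4$.

We have $\ell\le\delta^{-C}\ln^2m$, so Lemma 3 applies with $\eta=\delta^5$ when $c_3$ is small. Take $r$ representative rows and $r$ representative columns, and let $T_0$ be the resulting submatrix of $T$. Using representativeness once on each side, every labeling of the sample gives $h$ an average of at most $-\delta^4+2\delta^5\le-\delta^4/2$. This implies:

> **(N)** For every $M\in\epsilon_0\mathcal K$, more than $\delta^{1/8}r/4$ rows each contain at least $\delta^4r/8$ entries with $|T_0+M|\le2\delta$.

Indeed, if (N) failed, we could approximate $M/\epsilon_0$ by labels and discard exactly those rows. The average of $h$ would then be at least $-\delta^4/8-\delta^4/4>-\delta^4/2$.

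*Profiles.* Any $r\times r$ matrix in $\mathcal K$ can be realized within $\delta$ as follows. By sampling, choose $q=\lceil\sqrt m\rceil$ *base orders* whose average is entrywise within $\delta/2$ of the matrix. Voter $l$ ranks the $2r$ row and column alternatives by base order number $l\bmod q$. Uneven repetition adds an error of at most $q/n\le\delta/2$. She puts three further alternatives $w_1,w_2,w_3$ at the top, in cyclic rotation number $l\bmod3$, and any leftover alternative last.

Realize $T_0$ in this way and take $\epsilon\le\epsilon_0/2$. By (N), every $\epsilon$-neighbor has at least $\delta^{33/8}r^2/32\ge m^{3/2}$ margins of absolute value at most $3\delta$. $\square$

## 6 Eliciting a winner with a constant margin

We now hide information in the near-ties.

**Theorem 3.** *There are $\epsilon,c>0$ such that, for all large $m$ and all $n\ge m$, there is a majority-graph rule $f$ with the following properties.*

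- *The winner always has maximum Copeland score. In particular, $f$ is Condorcet-consistent.*
- *Every protocol which returns $f(P)$ with probability at least $2/3$ on each $\epsilon$-decisive profile $P$ costs at least $m^{1+c}$ bits. Every algorithm with this guarantee which queries whole ballots needs at least $m^c$ of them.*

*Proof.* Keep $r$, $\delta$, $T$ and the labels from the preceding proof, decreasing $c_3$ if necessary. Set $\gamma=\epsilon_0/16$ and $\epsilon=\gamma\min(1,\epsilon_1)/4$. Let $S$ now be the cube matrix in dimension $D=\lceil\delta^{-3/2}\rceil$.

Give each sampled column $y_j$ a cube point $z_j$. For a list $\omega=(u_1,\dots,u_r)$ of cube points, let $P_\omega$ realize within $\delta$ the matrix
$$\tfrac12T_0(i,j)+\gamma S(u_i,z_j),$$
which lies in $\mathcal K$. Say that $\omega$ and $\omega'$ *conflict* if $P_\omega$ and $P_{\omega'}$ have $\epsilon$-neighbors with the same majority graph. We will show that, for a suitable sample, two independent uniform lists conflict with probability at most
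$$p=\exp(-\delta^{-1/8}r/5).\tag{2}$$

*Step 1: a test for conflicts.* Consider extended rows $(x,u,u')$ with labels $(\alpha,\alpha')$, and extended columns $(y,z)$ with labels $(\beta,\beta')$. Put
$$F=\tfrac12T(x,y)+\gamma S(u,z)+2\epsilon[\alpha,\beta],\qquad F'=\tfrac12T(x,y)+\gamma S(u',z)+2\epsilon[\alpha',\beta'].$$
Fix a Schwartz function $b:\mathbb R\to[0,1]$ with $b\ge1/2$ on $[-2,2]$ and Fourier transform supported in $[-1,1]$. With $\mu=\delta^{-0.9}$, define
$$h'=b\big((F+F')/\delta\big)\cos\big(\mu(F-F')\big).$$

Suppose that $T_0$ satisfies (N) and that $\omega,\omega'$ conflict. Choose labels so that $F$ and $F'$ are within $2\delta$ of the margins of the two neighbors. These margins have equal signs, so
$$|F-F'|\le|F+F'|+8\delta .$$
Where $|F+F'|\le\delta^{0.95}$, the cosine is therefore at least $1/2$. Everywhere else $|h'|\le\delta^5$, by the decay of $b$.

Also $F+F'-T_0\in(8\gamma+4\epsilon)\mathcal K\subseteq\epsilon_0\mathcal K$. By (N), a conflict thus implies:

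> **(C)** For some labeling, more than $\delta^{1/8}r/4$ rows have an $h'$-average above $4\delta^5$.

Here we used $\delta^4/32-\delta^5>4\delta^5$.

*Step 2: the test has small discrepancy.* Fix any labeling of the full extended spaces. By Fourier inversion, $h'$ is a combination, of total weight $O(1)$, of matrices $e^{\mathrm i(\lambda F+\lambda'F')}$ with
$$\mu\le\max(|\lambda|,|\lambda'|)\le2/\delta .$$
By symmetry, suppose that $|\lambda|\ge|\lambda'|$. Condition on $x$, $y$ and $u'$. Up to a function of $z$ alone, the phase is $\lambda\gamma(S+M)$ with $M\in(4\epsilon/\gamma)\mathcal K\subseteq\epsilon_1\mathcal K$. Lemma 1(a) gives
$$\operatorname{disc}(h')\le C\exp(-c\delta^{-0.3}).\tag{3}$$

*Step 3: conflicts are rare.* By Lemma 3, we can fix columns $(y_j,z_j)$ which are $\delta^5$-representative for both $h$ and $h'$. A labeling of these columns gives an empirical distribution $\nu$. We claim that a random extended row satisfies
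$$\Pr[h'_\nu>3\delta^5]\le\exp(-\delta^{-1/4}).\tag{4}$$
Otherwise, condition on this event and give each row its best label. Since the columns are representative, some labeling of the full column space makes the conditional mean of $h'$ exceed $2\delta^5$. Then $\operatorname{disc}(h')\ge2\delta^5\exp(-\delta^{-1/4})$, contradicting (3).

By Lemma 3, these functions $h'_\nu$ have a $\delta^5$-dense subfamily of size at most $e^r$. So for $r$ independent extended rows, (C) has probability at most
$$e^r\,2^r\exp\big(-\delta^{-1/4}\cdot\delta^{1/8}r/4\big)\le p/2 .$$
By Markov's inequality, we can fix $x_1,\dots,x_r$ which are representative for $h$ and for which (C) has conditional probability at most $p$. Then (N) holds, and (2) follows.

*Step 4: the rule.* Draw $\lfloor1/p\rfloor$ lists and delete one from each conflicting pair. For some outcome, this leaves a family $\mathcal P$ of at least $\lfloor1/p\rfloor/2$ profiles, no two of which conflict.

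Color each member of $\mathcal P$ with $w_1$ or $w_2$, independently and uniformly. On the majority graph of any $\epsilon$-neighbor of a member, let $f$ return that member's color. This is well defined because there are no conflicts. In all these graphs $w_1,w_2,w_3$ form a cycle and beat everyone else, so they are the Copeland winners. On every other graph, let $f$ return any Copeland winner. Each member of $\mathcal P$ is then $\epsilon$-decisive.

A *box* is a set of members of $\mathcal P$ obtained by restricting each of the $q$ base orders to some set of orders. There are at most $2^{q\,m!}$ boxes. By Hoeffding's inequality and a union bound, there is a coloring in which no color fills more than $0.6$ of any box having at least $100\,q\,m!$ members. Fix such a coloring.

Given a protocol of cost $t$, fix its coins so that it is correct on at least $2/3$ of $\mathcal P$. Its transcripts partition $\mathcal P$ into at most $2^t$ boxes, and its output is constant on each. Hence
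$$\tfrac23\le0.6+\frac{2^t\cdot100\,q\,m!}{|\mathcal P|}.$$
It follows that $t\ge\log_2(1/p)-O(m\log m)=\Omega(m^{1+c_3/8})$. A ballot costs $O(m\log m)$ bits, so both bounds hold with $c=c_3/9$. $\square$

Any algorithm which finds the winner of some $\epsilon$-neighbor must return $f(P)$ on $\epsilon$-decisive profiles. Theorem 3 therefore also applies to approximate winners in the sense of Birrell and Pass.

## 7 Discussion and Future Work

Our results have three limitations. First, the constants $\epsilon$ and $c$ are very small. We do not determine the right exponent for a given constant margin.

Second, the hard rule is a Copeland rule with a non-explicit tie-breaker, and it need not treat the alternatives symmetrically. The theorem excludes a guarantee for the whole class of majority-graph rules. It does not make any particular familiar rule hard.

Third, Lee suggested measuring distance between profiles by Kendall-tau distance, which is more permissive than replacing ballots. Our proof does not cover that distance at constant $\epsilon$, because short swaps can erase the deep levels of a forest.

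## References

- [Alon, 2002] N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics* 29.
- [Alon et al., 2000] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica* 20.
- [Alon et al., 2003] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS* 67.
- [Bhattacharyya and Dey, 2015] A. Bhattacharyya, P. Dey. Sample complexity for winner prediction in elections. arXiv:1502.04354.
- [Birrell and Pass, 2011] E. Birrell, R. Pass. Approximately strategy-proof voting. *IJCAI*.
- [Bourgain, 2005] J. Bourgain. More on the sum-product phenomenon in prime fields and its applications. *International Journal of Number Theory* 1.
- [Chakrabarti and Regev, 2012] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* 41.
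- [Conitzer and Sandholm, 2005] V. Conitzer, T. Sandholm. Communication complexity of common voting rules. *ACM EC*.
- [Filtser and Talmon, 2018] A. Filtser, N. Talmon. Distributed monitoring of election winners. arXiv:1805.02206.
- [Fishburn, 1977] P. C. Fishburn. Condorcet social choice functions. *SIAM Journal on Applied Mathematics* 33.
- [Hillebrand et al., 2026] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772.
- [Kwapień and Pełczyński, 1970] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.
- [Lee, 2015] D. T. Lee. Efficient, private, and ε-strategyproof elicitation of tournament voting rules. *IJCAI*.
- [Lee et al., 2014] D. T. Lee, A. Goel, T. Aitamurto, H. Landemore. Crowdsourcing for participatory democracies: efficient elicitation of social choice functions. *SCUGC*.
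- [Malliavin, 1959] P. Malliavin. Impossibilité de la synthèse spectrale sur les groupes abéliens non compacts. *Publications Mathématiques de l'IHÉS* 2.
- [McGarvey, 1953] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21.
- [O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press.
- [Pisier, 2012] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS* 49.
- [Service and Adams, 2012] T. C. Service, J. A. Adams. Communication complexity of approximating voting rules. *AAMAS*.
- [Xia, 2012] L. Xia. Computing the margin of victory for various voting rules. *ACM EC*.

## Appendix

### A. Proof of Lemma 1

By conjugation, assume $0<\lambda\le D/5$. Let $\eta$ be a small absolute constant, let $\epsilon_1\le\eta/100$, and put $q=\lceil\eta\lambda\rceil\le D$.

*A protocol for several comparisons.* Given orders $\sigma_1,\dots,\sigma_p$, two players holding $x$ and $y$ evaluate them in turn. In each step, they cut the current order into an upper and a lower part, each containing half of the rows consistent with the transcript. Both announce which part contains their input. If the answers differ, the comparison is known and they move to the next order. They give up after $q$ steps.

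Two-function hypercontractivity [O'Donnell, 2014, Chapters 9–10] gives, for $|\rho|\le1/2$,
$$\Pr\nolimits_\rho[U\times V]\le(\Pr U\cdot\Pr V)^{2/3}.$$
Fix the set of steps at which the answers differ. Two distinct transcripts with this pattern first differ in *both* players' answers. Their rectangles $U\times V$ therefore have disjoint row sets and disjoint column sets. After $q$ steps $\Pr U=2^{-q}$. By Hölder's inequality, the total probability of the pattern is at most
$$2^{-q/3}\sum(\Pr U)^{1/3}(\Pr V)^{2/3}\le2^{-q/3}.$$
There are $\sum_{l<p}\binom ql\le10^p\,1.1^q$ patterns on which the players give up. So they give up with probability at most $10^p\,0.88^q$.

Write $M=\epsilon_1\mathbb E\sigma$ for a random order $\sigma$. With independent copies $\sigma_l$,
$$e^{\mathrm i\lambda M}=\sum_{p\ge0}\frac{(\mathrm i\epsilon_1\lambda)^p}{p!}\,\mathbb E[\sigma_1\cdots\sigma_p].$$
Replace each product by $0$ wherever the players give up. It is then a signed sum of at most $4^q$ rectangles. The resulting matrix $\Phi$ satisfies, for $|\rho|\le1/2$,
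$$\|\Phi\|_*\le4^qe^{\epsilon_1\lambda}\le4e^{2\eta\lambda},\qquad\mathbb E_\rho|\Phi-e^{\mathrm i\lambda M}|\le e^{10\epsilon_1\lambda}\,0.88^q\le e^{-\eta\lambda/40}.\tag{5}$$

*Complex correlations.* For $|f|,|g|\le1$, define the polynomial
$$G(z)=\mathbb E\Big[f(x)g(y)\Phi(x,y)\prod_l(1+zx_ly_l)\Big].$$
On $[-\frac12,\frac12]$ we have $G(\rho)=\mathbb E_\rho[fg\Phi]$, so $|G|\le2$ there by (5). For $|z|\le1$, Parseval's identity applied to each term of $\Phi$ gives $|G(z)|\le\|\Phi\|_*$.

Thus the subharmonic function $\ln(|G|/4)$ is at most $0$ on the diameter of the upper half-disc of radius $1/2$, and at most $2\eta\lambda$ on its arc. At points with $|z|\le1/4$, the harmonic measure of the arc is $O(\operatorname{Im}z)$. Fixing $\eta$ small enough gives
$$|G(z)|\le4e^{\lambda\operatorname{Im}z/8}\qquad(|z|\le\tfrac14,\ \operatorname{Im}z\ge0).\tag{6}$$

*Part (a).* With $\theta=\lambda/D$, we have $e^{\mathrm i\lambda S}=\prod_l(\cos\theta+\mathrm i\,x_ly_l\sin\theta)$. Hence
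$$\big|\mathbb E[fg\,e^{\mathrm i\lambda S}\Phi]\big|=(\cos\theta)^D\,|G(\mathrm i\tan\theta)|\le4e^{-\lambda^2/2D+\lambda^2/4D}.$$
Adding the error in (5) proves (a).

*Part (b).* The function $\varphi_\Omega$ is $O(\Omega^2)$-Lipschitz, and $\mathbb E_\rho|S-\rho|\le D^{-1/2}$. We may therefore replace $S$ by $\rho$ at a cost of $o(1)$. Let
$$\psi_M(\lambda)=\int_{-1/4}^{1/4}w(\rho)\,e^{\mathrm i\lambda\rho}\,\mathbb E_\rho e^{\mathrm i\lambda M}\,d\rho .$$
Take $f=g=1$, and use (5) to replace $\mathbb E_\rho e^{\mathrm i\lambda M}$ by $G(\rho)$. Move the contour to the semicircle $z=e^{\mathrm it}/4$, $0\le t\le\pi$. There $|w(z)|=6\sin t$, and (6) gives $|e^{\mathrm i\lambda z}G(z)|\le4e^{-\lambda\sin t/5}$. So $|\psi_M(\lambda)|\le C\lambda^{-2}$, with $C$ independent of $\epsilon_1$.

Consequently $|\psi_M-\psi_0|\le\min(\epsilon_1|\lambda|,\,2C\lambda^{-2})$ on $[-2\Omega,2\Omega]$, and this bound has integral $O(\epsilon_1^{1/3})$. Fourier inversion gives
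$$\mathbb E_*\varphi_\Omega(S+M+a)=w(a)+o(1)+O(\epsilon_1^{1/3}).$$
Since $w(a)\ge9/4$, part (b) holds when $\epsilon_1$ is small. $\square$

### B. A perturbation is weak at most scales

**Lemma 4.** *Let $A$ be a random vector on a finite probability space, with values in a Euclidean ball of radius $r_0$. Let $v>0$ and $0<\zeta<1$. All outcomes, except a set of probability at most $\zeta$, can be partitioned into cells with the following property. If the smallest ball containing $A(Z)$ for a cell $Z$ has center $o$ and radius $r$, then*
$$\Pr Z\ge\zeta e^{-(r_0^2-r^2)/v}\qquad\text{and}\qquad\Pr[\langle A-o,u\rangle\ge t\mid Z]\le e^{-t^2/v}$$
*for all unit vectors $u$ and all $t\ge0$.*

*Proof.* While the remaining outcomes have probability above $\zeta$, remove a nonempty subset $Z$ of them which minimizes $r^2-v\ln\Pr Z$. Comparison with the whole remainder gives the first bound. The outcomes in $Z$ with $\langle A-o,u\rangle\ge t$ lie within distance $\sqrt{r^2-t^2}$ of $o+tu$. Comparison with this subset gives the second bound. $\square$

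**Lemma 5.** *Fix a sufficiently small $\eta>0$. Let $\lambda$ be large in terms of $\eta$, and let $J=\{j\in\mathbb Z:\lambda\le2^j\le\lambda^2\}$. Given a random vector $A$ on a finite probability space with $\|A\|^2\le\kappa$, one can*

- *declare a set of outcomes of probability at most $|J|e^{-\sqrt\lambda}$ to be lost, and*
- *mark, for each other outcome, at most $6\kappa/\eta^2$ elements of $J$ as heavy,*

*so that the following holds. Let $A(x)$ and $A'(y)$ both be treated in this way, let $j\in J$, and let $2^j\le\Lambda<2^{j+1}$. Let $\Gamma$ be the set of pairs $(x,y)$ in which neither outcome is lost or has $j$ heavy. Then some matrix $\Phi$ satisfies*
$$\|\Phi\|_*\le e^{11\eta\Lambda},\qquad\mathbb E\big|\Phi-\mathbf 1_\Gamma\,e^{\mathrm i\Lambda\langle A,A'\rangle}\big|\le e^{-\eta\Lambda/10}.$$

*Proof.* For $i\in J$ in increasing order, subdivide each current cell by Lemma 4, using $v_i=\eta2^{-i}$ and $\zeta=e^{-\sqrt\lambda}$. Outcomes left out at some stage are lost.

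Every other outcome has a sequence of centers $o_i$ and radii $r_i$. Prepend the ball with center $0$ and squared radius $\kappa$, and append the ball with center $A$ and radius $0$. The numbers $\tau_i=r_{i-1}^2-r_i^2$ sum to $\kappa$. Moreover,
$$\|o_i-o_{i-1}\|^2\le\tau_i,$$
because the center of a smallest enclosing ball is a convex combination of enclosed points on its boundary.

Call $j$ heavy if $\sum_{|i-j|\le d}\tau_i>\eta^2(d+1)$ for some $d\ge0$. By the Vitali covering lemma, at most $6\kappa/\eta^2$ indices are heavy.

Now fix $j$. Using primes for the columns, write
$$\langle A,A'\rangle=\big(\langle o_j,A'\rangle+\langle A-o_j,o_j'\rangle\big)+\langle A-o_j,A'-o_j'\rangle .\tag{7}$$

*The first term.* A stage-$j$ cell containing an outcome for which $j$ is not heavy has probability at least
$$\zeta^{|J|}\exp\Big(-\sum_{i\le j}\tau_i2^i/\eta\Big)\ge\zeta^{|J|}e^{-4\eta2^j}\ge e^{-5\eta\Lambda}.$$
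On a pair of such cells, the first term of (7) is a function of $x$ plus a function of $y$. Its exponential, restricted to $\Gamma$, thus has modulus at most $1$ and $\|\cdot\|_*$-norm at most $e^{10\eta\Lambda}$.

*The second term.* On $\Gamma$, the second term of (7) telescopes as $\sum_{d\ge1}Q_d$, where for $i=j+d$,
$$Q_d=\langle o_i-o_{i-1},\,o_i'-o_j'\rangle+\langle o_{i-1}-o_j,\,o_i'-o_{i-1}'\rangle .$$
Set $Q_d=0$ outside the rectangle $\Gamma$. Since $j$ is not heavy, all four vectors have length at most $2\eta d$. So $\|Q_d\|_*\le16\eta^2d^2$ by (1).

We have $o_i-o_{i-1}=(A-o_{i-1})-(A-o_i)$. By Lemma 4, its component in any fixed direction has subgaussian norm $O(\sqrt{v_{i-1}})$. Fixing $y$ in the first inner product and $x$ in the second shows that $Q_d$ has subgaussian norm $O(\eta d\sqrt{\eta2^{-j-d}})$. Since $1.2<\sqrt2$, the sum $V=\sum_d1.2^d|Q_d|$ has subgaussian norm $O(\eta^{3/2}\Lambda^{-1/2})$. Therefore
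$$\mathbb E\,e^{\Lambda V}\le2e^{C\eta^3\Lambda}.$$

Expand
$$\mathbf 1_\Gamma\exp\Big(\mathrm i\Lambda\sum_dz^dQ_d\Big)=\sum_{l\ge0}\Phi_lz^l .$$
Submultiplicativity at $z=1/2$ and Cauchy's estimate on $|z|=1.2$ give
$$\|\Phi_l\|_*\le2^le^{96\eta^2\Lambda},\qquad|\Phi_l|\le1.2^{-l}e^{\Lambda V}.$$
Put $z=1$ and keep the terms with $l\le\eta\Lambda$. For small $\eta$, their sum has norm at most $e^{\eta\Lambda}$, and the remainder has mean absolute value at most $e^{-\eta\Lambda/10}$. Multiplying by the exponential of the first term gives $\Phi$. $\square$

### C. Proof of Lemma 2

Assume $\lambda>0$, and suppose that the discrepancy exceeds $\lambda^{-2}$. Note that $\lambda\ge H^2$ is large.

*Step 1: writing the perturbation as an inner product.* For each order in the mixture defining $M$, give every row and column the integer
$$\big\lfloor\lambda^4\Pr[\text{a random row precedes it}]\big\rfloor .$$
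Each row has probability below $\lambda^{-4}$, so a random row and column receive the same integer with probability at most $2\lambda^{-4}$. Otherwise the integers determine the comparison.

The sign of the difference of two integers is the sum, over binary positions, of the difference of their bits times the indicator that all higher bits agree. Each summand is an inner product of vectors of squared length at most $2$. Taking direct sums, we obtain vectors with
$$\|a(x)\|^2,\ \|b(y)\|^2\le\kappa:=C\epsilon_2\ln\lambda,\qquad\mathbb E|M-\langle a,b\rangle|\le2\lambda^{-4}.$$
Put $F=T_H+\langle a,b\rangle$. Then $\operatorname{disc}(e^{\mathrm i\lambda F})\ge2\lambda^{-3}$.

*Step 2: taking copies.* For tuples $\mathbf x,\mathbf y$ of length $k$ and signs $\xi_l$, let
$$W(\mathbf x,\mathbf y)=\exp\Big(\mathrm i\lambda\sum_{l,l'}\xi_l\xi_{l'}F(x_l,y_{l'})\Big).$$
In our tuples, the digits on some initial levels are fixed, and all other digits are independent and uniform.

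To *double* the tuples, append an independent copy of each, with the same fixed digits and opposite signs. By two applications of Cauchy–Schwarz, the new discrepancy is at least the fourth power of the old one. We maintain
$$\operatorname{disc}(W)\ge2\lambda^{-3k^2}.\tag{8}$$
Immediately after a doubling, (8) holds with $16$ in place of $2$.

A node $v$ on level $s$ sorts the points of a tuple into $3^{s-1}$ *bins*, according to their digits on the proper ancestors of $v$. Level $s$ has $N_s=HB^s3^{s-1}$ bins in all. Let $\Delta_s$ be the total variation distance of the bin frequencies from uniform, averaged over the nodes of level $s$. Thus $\Delta_1=0$.

Let $k_s=2^{14}16^s$. For a tuple of length $k\ge k_s$ whose level-$s$ digits are random, conditionally on the earlier levels,
$$\Pr\big[\Delta_{s+1}>\Delta_s+2^{-s}/50\big]\le\exp\big(-H(B/4)^s/5000\big).\tag{9}$$
Indeed, at each node on level $s$, the refined frequencies have expected total variation distance at most $\frac12\sqrt{3^s/k}\le2^{-s}/100$ from their conditional mean. These distances are independent across the $HB^s$ nodes, so Hoeffding's inequality gives (9).

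Let $s_0$ and $s_1$ be the first levels with $N_s\ge\lambda$ and $N_s\ge\lambda^{5/4}$, respectively. By the choice of $B$,
$$2\le s_0\le s_1\le H,\qquad k_{s_1}\le\lambda^{1/16},\qquad H(B/4)^{s_0}\ge\lambda^{0.9}.$$

For $s=1,\dots,s_0-1$, double until the length is $k_s$, and then fix the level-$s$ digits. Since $\ln\lambda\le c_2H$, the bound in (9) is at most $\lambda^{-3k_s^2}$ when $c_2$ is small. So the digits can be fixed in a way that preserves (8) and avoids the event in (9) on both sides.

Let $I=\{i\in\mathbb Z:\lambda^{1/16}\le4^i\le\lambda^{1/8}\}$. Continue doubling, without fixing more digits, until the length is $k=4^{\max I}$. For $i\in I$, the prefix of length $4^i$ consists of whole copies of the tuple of length $k_{s_0-1}$, so it has the same $\Delta_{s_0}$. By (9), except with probability $e^{-\sqrt\lambda}$, all these prefixes satisfy
$$\Delta_s\le1/50\qquad(s_0\le s\le s_1).\tag{10}$$

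*Step 3: the forest has small discrepancy for all prefix lengths.* Take prefixes of lengths $4^i$ and $4^{i'}$, with $i,i'\in I$, and put $\Lambda=\lambda2^{i+i'}$. Let $s$ be the first level with $N_s\ge5\Lambda$, so that $s_0\le s\le s_1$ and $N_s\le15B\Lambda$. Define $W_T$ on these prefixes like $W$, with $T_H$ in place of $F$, and set it to zero unless $\Delta_s\le1/50$ on both sides. We claim that
$$\operatorname{disc}(W_T)\le e^{-c_0\Lambda}\tag{11}$$
for an absolute constant $c_0>0$.

Condition on the levels before $s$, and put $\theta=\lambda/(HB^s)$. Up to a constant, the phase is a sum over the bins of level $s$. A bin at node $v$ contributes
$$\theta\sum\xi_l\xi_{l'}T_v(x_l,y_{l'}),$$
summed over the rows and columns in that bin. Here $T_v$ is the average order generated by the subtree of $v$. It satisfies $|T_v|\le1$ and $\mathbb E\,T_v^2\ge2/27$, and it has mean zero given either argument.

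Different bins involve independent digits. So the conditional $L^2$ operator norm of $W_T$, which bounds its discrepancy, is the product of the operator norms for the bins. Each of these is at most $1$.

Since $\Delta_s\le1/50$, at least half of the bins contain at least $n_1=\lfloor4^i/(2\cdot3^{s-1})\rfloor$ rows and at least $n_2=\lfloor4^{i'}/(2\cdot3^{s-1})\rfloor$ columns. In such a bin, fix all surplus points. They contribute only one-sided factors of modulus $1$. By the Schatten 4-norm bound, the fourth power of the remaining operator norm is at most $\mathbb E\cos\theta Z$, where $Z$ is a signed sum of $T_v$ over $2n_1$ independent rows and $2n_2$ independent columns.

The terms of $Z$ are orthogonal, so $\mathbb EZ^2\ge n_1n_2/4$. A product of four terms has mean zero unless every row and column in it is repeated, so $\mathbb EZ^4\le144(n_1n_2)^2$. With $t=\theta^2n_1n_2$, we have $(60B)^{-2}\le t\le1/100$, and
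$$\mathbb E\cos\theta Z\le1-t/8+6t^2\le1-t/16 .$$
Multiplying over at least $N_s/2$ bins proves (11).

Fix $\eta\le c_0/30$ small enough for Lemma 5.

*Step 4: centering the perturbation.* Apply Lemma 4 to each $a(x_l)$ separately, with $v=\kappa/k^5$ and $\zeta=e^{-k^3}$. Let $o_l$ be the center of its cell. The list of centers takes at most $e^{2k^6}$ values.

The points are independent. So, except with probability at most $3k^2e^{-k^3}$, all of them lie in cells and the vectors $a(x_l)-o_l$ have pairwise inner products at most $\kappa/k$ in absolute value. In that case, for every $i\in I$,
$$A_i=2^{-i}\sum_{l\le4^i}\xi_l\big(a(x_l)-o_l\big)\qquad\text{satisfies}\qquad\|A_i\|^2\le2\kappa .$$
Call a prefix *irregular* if $A_i$ is undefined, if $\|A_i\|^2>2\kappa$, or if (10) fails. Set $A_i=0$ on irregular prefixes, and apply Lemma 5 to each $A_i$. Treat the columns in the same way, obtaining vectors $A'_i$.

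*Step 5: choosing the prefix lengths.* Tuples with an irregular or lost prefix have probability $o(\lambda^{-3k^2})$. Give every other tuple a *type*, which lists the heavy indices of $A_i$ for all $i\in I$. There are $2^{O(\log^2\lambda)}$ types. By (8), for some row type and column type, $W$ multiplied by their indicators has discrepancy at least $e^{-\lambda^{1/3}}$.

Choose $\epsilon_2$ so small that $12\kappa/\eta^2<|I|/2$. An absolute constant suffices, since $\kappa=C\epsilon_2\ln\lambda$ and $|I|\ge c\ln\lambda$. Consider the index
$$j=\lfloor\log_2\lambda\rfloor+i+i'.$$
For each $i$, it is heavy for $A_i$ for fewer than half of the choices of $i'$. For each $i'$, it is heavy for $A'_{i'}$ for fewer than half of the choices of $i$. So some pair $(i,i')$ makes it heavy on neither side.

Keep the prefixes of lengths $4^i$ and $4^{i'}$, and fix the remaining points by averaging. Their contributions to $W$ are one-sided. We obtain functions $f,g$ of the prefixes, bounded by $1$, with
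$$\big|\mathbb E\,f\,g\,W_T\,\Psi\,e^{\mathrm i\Lambda\langle A_i,A'_{i'}\rangle}\big|\ge e^{-\lambda^{1/3}}.\tag{12}$$
The product $fg$ vanishes unless both prefixes are regular and the pair lies in the set $\Gamma$ of Lemma 5. The factor $\Psi$ collects the terms involving the centers from Step 4. Once both lists of centers are given, it is a product of one-sided factors of modulus $1$. Hence $\|\Psi\|_*\le e^{4k^6}\le e^{4\lambda^{3/4}}$.

By Lemma 5 and (11), the left side of (12) is at most
$$e^{-\eta\Lambda/10}+\exp\big(-c_0\Lambda+4\lambda^{3/4}+11\eta\Lambda\big)\le e^{-c\lambda}.$$
This contradicts (12) for large $\lambda$. $\square$
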